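# The Sum-Rate Capacity of the Strong Gaussian Interference Channel with Low-Rate Feedback at High SNR

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the real two-user Gaussian interference channel with positive gains, strictly strong interference, and feedback links of total rate $r$. For every $r$ below an explicit threshold, we determine the sum-rate capacity up to a gap that vanishes as the gains grow in fixed proportions. It equals the multiple-access sum-rate of Gaussian inputs with correlation $\sqrt{1-e^{-2r}}$. For larger $r$, the same expression is asymptotically within half a bit of the capacity. We also show that on every fixed symmetric channel with $\mathrm{SNR}\ge2$ and $\mathrm{SNR}<\mathrm{INR}<\mathrm{SNR}(1+\mathrm{SNR})$, two links of rate $R_f$ raise the sum-rate capacity by $\Theta(\sqrt{R_f})$ as $R_f\to0$. One feedback bit can therefore be worth arbitrarily many bits, in a regime where the linear deterministic model predicts no gain. In our strategies a receiver learns how to align the next two codewords, by a secure computation over the air, without learning to predict its own output.

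## I. INTRODUCTION

A feedback link uses resources that could have carried data, so it matters how much capacity each fed-back bit buys. On a memoryless point-to-point channel it buys nothing [1], whereas multiple-access and interference channels can benefit [2], [3]. For the two-user Gaussian interference channel with unlimited feedback, Suh and Tse [4] found the capacity region to within two bits.

Vahid and Avestimehr [5] found the sum-rate capacity of the symmetric linear deterministic interference channel with *rate-limited* feedback. There the gain never exceeds the total feedback rate, and they asked whether this holds beyond that model. Vahid, Suh and Avestimehr [6] went on to treat general deterministic models, and approximated the symmetric Gaussian sum-rate capacity to within 14.8 bits. The rule that a feedback bit is worth at most one bit has been taken to mean that feedback over bit pipes gives no net gain unless it is cheaper than forward transmission [7]. A constant-gap approximation cannot test this rule at low feedback rates.

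The main contribution of this paper is an asymptotically exact capacity formula for the Gaussian channel. It holds at high SNR, for positive gains, strictly strong interference, and total feedback rate $r$ below an explicit threshold. Lemma 4.2 of [5] says that feedback creates at most $r$ nats of mutual information per symbol between the inputs. We show that all of this dependence can be turned into coherent power gain, and that nothing better is possible. The gain is of order $\sqrt r$. We prove the same order of growth on fixed symmetric channels with $\mathrm{SNR}\ge2$ and strong, but not very strong, interference. The answer to the question of [5] is thus negative for the Gaussian channel that the deterministic model was built to describe.

The closest earlier strategy is that of Noorzad, Effros and Langberg [8]. They obtain a square-root gain on the Gaussian multiple-access channel from an external "cooperation facilitator", which is told the messages and selects well-aligned codewords. Our network has no such node. A receiver cannot simply take its place, because a receiver that knows the next codewords gains nothing from hearing them. We therefore let the receiver learn the selection and almost nothing else. For this we combine linear hashing of sums [9], [10], secure computation over a Gaussian channel (cf. [11]), and additive randomized encodings from cryptography [12], [13]. The computation is arranged so that it costs no rate at either receiver.

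The converse refines Lemma 4.2 of [5]. Feedback can correlate the inputs with each other or with the noise, and the two uses draw on one budget. We bound the value of the first by dependence balance [14] together with the entropy power inequality, a combination used by Tandon and Ulukus [15]. We bound the value of the second by Talagrand's inequality [16], which Polyanskiy and Wu [17] brought to interference channels.

Section II gives the model and the results. Section III develops the transmission strategies, and Section IV proves the converse. Section V gives numerical values, and Section VI concludes.

## II. PROBLEM SETUP AND THE MAIN RESULT

Logarithms are natural and rates are in nats unless stated otherwise. At time $i$, receiver $j\in\{1,2\}$ observes

$$Y_{j,i}=g_{j1}X_{1,i}+g_{j2}X_{2,i}+Z_{j,i},\tag{1}$$

where all $g_{jk}>0$ and the $Z_{j,i}$ are independent standard Gaussians. It then sends to transmitter $j$, without noise, a symbol $F_{j,i}$ that is a function of $Y_j^i$. Over a block of length $K$, the product of the alphabet sizes of $F_{j,1},\dots,F_{j,K}$ is at most $e^{Kr_j}$.

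The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$. The input $X_{k,i}$ is a function of $(W_k,F_k^{i-1})$, and $\sum_i\mathbb E X_{k,i}^2\le K$. Receiver $k$ must decode $W_k$ with vanishing average error probability. The supremum of the achievable values of $R_1+R_2$ is $C_{\rm sum}$.

We assume throughout that the interference is *strictly strong*:

$$a_1:=g_{12}/g_{22}>1,\qquad a_2:=g_{21}/g_{11}>1.$$

Let $r=r_1+r_2>0$, and define

$$\Gamma_j(\rho)=\tfrac12\log\big(1+g_{j1}^2+g_{j2}^2+2\rho\,g_{j1}g_{j2}\big),\qquad \nu_j(\rho)=g_{j1}g_{j2}\frac{1-\rho^2}{\rho},$$

$$\phi(\rho)=-\tfrac12\log(1-\rho^2),\qquad \rho_r=\sqrt{1-e^{-2r}}.$$

Here $\phi(\rho)$ is the mutual information of two Gaussians with correlation $\rho$, and $\phi(\rho_r)=r$. Our main result is the following.

*Theorem 2.1:* Let $g_{jk}=\sqrt P\,\bar g_{jk}$, where the $\bar g_{jk}>0$ are fixed and the interference is strictly strong. Let $r^*>0$ be the supremum of the $r$ such that

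$$(a_j^2-1)\,\bar g_{j1}\bar g_{j2}\,(1-\rho_r^2)>2\rho_r\big(\bar g_{j1}^2+\bar g_{j2}^2+2\rho_r\bar g_{j1}\bar g_{j2}\big),\qquad j=1,2.\tag{2}$$

For fixed $r_1,r_2\ge0$ with $0<r<r^*$, as $P\to\infty$,

$$C_{\rm sum}=\min_{j=1,2}\ \frac12\log\Big(1+g_{j1}^2+g_{j2}^2+2g_{j1}g_{j2}\sqrt{1-e^{-2r}}\Big)+o(1).\tag{3}$$

For every fixed $r>0$, with no threshold,

$$-o(1)\le C_{\rm sum}-\min_j\Gamma_j(\rho_r)\le\max_j\tfrac12\log(1+a_j^{-2})+o(1).\tag{4}$$

The upper bounds come from the next theorem, which is not asymptotic.

*Theorem 2.2:* Fix $j$, and suppose that $a_j>1$ and $\nu_j(\rho_r)>1$. Then $C_{\rm sum}\le\Gamma_j(\rho_r)+\frac12\log(1+a_j^{-2})$. If moreover

$$(a_j^2-1)\big(\nu_j(\rho_r)-1\big)\ge2e^{2\Gamma_j(\rho_r)},\tag{5}$$

then $C_{\rm sum}\le\Gamma_j(\rho_r)$.

On any fixed channel, (5) holds for all small $r$. The resulting square-root upper bound has the right order even at moderate SNR.

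*Theorem 2.3:* Consider the symmetric channel $g_{11}=g_{22}=\sqrt s$, $g_{12}=g_{21}=a\sqrt s$, with $s\ge2$ and $1<a^2<1+s$. Let $r_1=r_2=R_f$. There is $c_0=c_0(s,a)>0$ such that, for all sufficiently small $R_f$,

$$c_0\sqrt{R_f}\ \le\ C_{\rm sum}(R_f)-C_{\rm sum}(0)\ \le\ \frac{2as}{1+s+a^2s}\sqrt{R_f}.\tag{6}$$

For comparison, the sum-rate capacity without feedback is [18]

$$C_{\rm sum}(0)=\min\Big\{\Gamma_1(0),\ \Gamma_2(0),\ \tfrac12\log(1+g_{11}^2)+\tfrac12\log(1+g_{22}^2)\Big\}.\tag{7}$$

In the symmetric case, where $\mathrm{SNR}=s$ and $\mathrm{INR}=a^2s$, we note the following.

- *Strong interference* ($1<a^2<1+s$, $s\ge2$). In the corresponding regime of [5], feedback is useless. By (6), the Gaussian capacity has infinite slope at $R_f=0$.
- *Very strong interference* ($a^2\ge1+s$). The cut-set bounds $R_1\le\frac12\log(1+s)+r_2$ and $R_2\le\frac12\log(1+s)+r_1$, together with (7), limit the gain to $r$. So the condition $a^2<1+s$ in Theorem 2.3 cannot be relaxed.
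- *Net gain.* In the setting of Theorem 2.3, suppose that forward transmission must stop for a fraction $\epsilon$ of the time while the feedback links operate. The loss is $O(\epsilon)$ and the gain is of order $\sqrt\epsilon$. Feedback therefore pays for itself, however small the positive capacity of those links.

## III. TRANSMISSION STRATEGIES

We begin with the idea. Transmitter 1 prepares $e^{Lr}$ candidate vectors of length $L$, and transmitter 2 prepares one vector. The best candidate has correlation close to $\rho_r$ with the vector of transmitter 2, and receiver 1 will feed back its index.

Receiver 1 learns this index during a setup phase. Both receivers are limited by the entropy of their outputs, so the setup phase must run at the full no-feedback sum-rate. It also must not allow either receiver to predict its later outputs. We first construct such a phase and then apply it in two cases.

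### A. Delivering a private sum at no loss of rate

The construction has two ingredients.

A *data block* of length $L$ consists of the following.

- Independent random variables $\Theta_1,\Theta_2$. We write $\Theta=(\Theta_1,\Theta_2)$.
- Vectors $U_k=U_k(\Theta_k)$ over $\mathbb F_3$, of equal finite length, with sum $T=U_1+U_2$.
- An index $J=J(T)\in\{1,\dots,N\}$.
- Inputs $\tilde X_k=x_k(\Theta_k,J)\in\mathbb R^L$ with $\mathbb E\|\tilde X_k\|^2\le L$, where each $x_k(\Theta_k,\iota)$, $1\le\iota\le N$, is square integrable.

The corresponding outputs are $\tilde Y_1,\tilde Y_2$. The block is *one-sided* if $x_2$ does not depend on $J$.

A pair of *test channels* maps independent standard Gaussians $X_1,X_2$, separately and at random, to $V_1,V_2\in\mathbb F_3^d$. Let $Y_j$ be the outputs of (1) for these inputs, and let $\Sigma=V_1+V_2$. Put

$$\delta_0=d\log3-H(\Sigma|Y_1),\qquad\delta_j=2d\log3-H(V_1,V_2|Y_j)\quad(j=1,2),$$

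$$\kappa=\delta_0-\max\{\delta_1-\delta_0,\ \delta_2\}.$$

Below, $k'=3-k$ denotes the other user.

*Lemma 3.1:* Let $\tau>0$ satisfy $\kappa\tau>H(T)$. For a one-sided block, let $\tau'=0$ and $r_1\ge(\log N)/L$. For a general block, let $\tau'>2\log N/\log(1+g_{21}^2)$ and $r_1,r_2\ge(\log N)/L$. Then

$$C_{\rm sum}\ge\frac{\min\{B_0,B_1,B_2\}}{L+\tau+\tau'},$$

where

$$B_1=\tau\Gamma_1(0)+I(\Theta;\tilde Y_1|T),\qquad B_2=\tau\Gamma_2(0)+I(\Theta;\tilde Y_2),$$

$$B_0=\sum_{k=1}^2\min_j\Big[\tau I(X_k;Y_j|X_{k'},V_k)+I(\Theta_k;\tilde Y_j|\Theta_{k'},U_k)\Big].$$

*Proof:* Take $m$ independent copies of the data block. Independently, take $n=\lceil\tau m\rceil$ copies of the test-channel variables. Let $\Omega_k=(X_k^n,V_k^n,\Theta_k^m)$ and $\Omega=(\Omega_1,\Omega_2)$. All $o(\cdot)$ terms refer to $m\to\infty$.

*1) Labels.* Fix $\epsilon>0$ with $H(T)/\tau+\epsilon<\kappa$, and choose $\ell$ so that

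$$\ell\log3=nH(\Sigma|Y_1)+mH(T)+n\epsilon+O(1).$$

Each of $H(V_1|\Sigma,Y_1)$, $H(V_1|Y_2)$ and $H(V_2|V_1,Y_2)$ is at least

$$d\log3-\max\{\delta_1-\delta_0,\delta_2\}=H(\Sigma|Y_1)+\kappa,$$

and this exceeds $\lim(\ell\log3)/n$. For matrices $M,M'$ over $\mathbb F_3$ with $\ell$ rows, define

$$Q_k=MV_k^n+M'U_k^m,\qquad Q=(Q_1,Q_2).$$

We use two standard facts about a uniformly random linear hash of a finite-alphabet memoryless source with side information. At rates above the conditional entropy, the source can be recovered from the hash and the side information with vanishing error probability [9]. At rates below it, the conditional entropy of the hash is within $o(n)$ of its maximum [19]. Since $Q_1+Q_2=M\Sigma^n+M'T^m$, we can fix $M,M'$ such that:

(a) $(\Sigma^n,T^m)$ can be recovered from $(Q_1+Q_2,Y_1^n)$ with error probability $o(1)$;

(b) each of $H(MV_1^n|\Sigma^n,Y_1^n)$, $H(MV_1^n|Y_2^n)$ and $H(MV_2^n|V_1^n,Y_2^n)$ equals $\ell\log3-o(n)$.

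We claim that

$$I(Q;Y_2^n,\Theta^m)=o(n),\qquad I(\Theta^m;Y_1^n,Q|T^m)=o(n),\qquad I(Q;Y_1^n)\le n\epsilon+o(n).\tag{8}$$

The first relation holds because, by (b),

$$H(Q|Y_2^n,\Theta^m)=H(MV_1^n,MV_2^n|Y_2^n)=2\ell\log3-o(n).$$

For the second, $Q_2$ is a function of $(Q_1,\Sigma^n,T^m)$, and $(\Sigma^n,Y_1^n)$ is independent of $\Theta^m$. So the quantity is at most

$$I(\Theta^m;Q_1|T^m,\Sigma^n,Y_1^n)\le\ell\log3-H(MV_1^n|\Sigma^n,Y_1^n)=o(n).$$

For the third, (a) and Fano's inequality give $H(Q_1+Q_2|Y_1^n)=\ell\log3-n\epsilon-o(n)$. In addition, (b) gives

$$H(Q_1|Q_1+Q_2,Y_1^n)\ge H(Q_1|\Sigma^n,\Theta^m,Y_1^n)=\ell\log3-o(n).$$

Adding these and using $H(Q)\le2\ell\log3$ proves (8).

*2) Inner scheme.* Suppose that transmitter $k$ holds $\Omega_k$ and that every terminal knows $Q$. Step 4 will arrange this.

The transmitters first send $X_1^n,X_2^n$. Receiver 1 recovers $T^m$ by (a) and feeds back $J^m$. If the block is not one-sided, transmitter 1 forwards $J^m$ to receiver 2 with a point-to-point code of length $\lceil\tau'm\rceil$, while transmitter 2 is silent, and receiver 2 feeds it back. Finally the transmitters send the $m$ data blocks. The feedback constraints are met.

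The event $E$ that a transmitter uses a wrong index has probability $p=o(1)$. By uniform integrability, it adds $o(1)$ to the average powers.

For lower bounds on mutual information, we may replace the actual outputs by ideal ones, produced with the correct indices, at a cost of $o(m)$. To see this, couple the two systems with the same data-phase noise outside $E$ and with independent data-phase noises on $E$. Revealing $1_E$ and the ideal outputs to receiver $j$ then adds at most

$$\log2+p\,\frac{mL}2\log\Big(1+\frac{(g_{j1}+g_{j2})^2}{p}\Big)=o(m)$$

to each mutual information below.

*3) Mutual informations.* Let $O_j=(Y_j^n,\tilde Y_j^m)$ be the ideal outputs. The data-phase outputs depend only on $\Theta^m$ and fresh noise. Hence (8) gives

$$I(\Omega;O_2|Q)=I(\Omega;O_2)-I(Q;O_2)\ge n\Gamma_2(0)+mI(\Theta;\tilde Y_2)-o(n).$$

Also by (8), $I(\Omega;Y_1^n|Q)\ge n\Gamma_1(0)-n\epsilon-o(n)$, and

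$$h(\tilde Y_1^m|Y_1^n,Q)\ge h(\tilde Y_1^m|Y_1^n,Q,T^m)\ge mh(\tilde Y_1|T)-o(n).$$

Therefore

$$I(\Omega;O_1|Q)\ge n\Gamma_1(0)+mI(\Theta;\tilde Y_1|T)-n\epsilon-o(n).$$

Finally, $Q_k$ is a function of $(V_k^n,U_k^m)$, which is a function of $\Omega_k$. Thus

$$\begin{aligned}I(\Omega_k;O_j|\Omega_{k'},Q)&\ge I(\Omega_k;O_j|\Omega_{k'},V_k^n,U_k^m)\\&=nI(X_k;Y_j|X_{k'},V_k)+mI(\Theta_k;\tilde Y_j|\Theta_{k'},U_k).\end{aligned}$$

*4) Outer code.* Repeated runs of the inner scheme form a memoryless channel with inputs $\Omega_1,\Omega_2$. These inputs are independent given $Q$. We use $Q$ as a coded time-sharing variable: its sequence is drawn in advance as part of the code, and all codewords are drawn conditionally on it. Every terminal then knows $Q$. (Fixing hash values in advance in this way follows [20].)

The multiple-access coding theorem [18, Ch. 4] now lets both receivers decode both messages. It requires that, for $j=1,2$, the rate of user $k$ per run be below $I(\Omega_k;O_j|\Omega_{k'},Q)$ and the sum be below $I(\Omega;O_j|Q)$, up to the $o(m)$ correction of Step 2. By the law of large numbers, the average powers of the random code converge to those of the inner scheme. Any vanishing excess is removed by idle slots. Dividing by the length of a run and letting $m\to\infty$, then $\epsilon\to0$, completes the proof. ∎

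### B. Three tools

The first tool is a family of test channels. Let $\omega=e^{2\pi\mathrm i/3}$. A *trit of $x$ at frequency $\theta$* is a random $V\in\mathbb F_3$ with

$$\Pr(V=v|x)=\tfrac13\big(1+\cos(\theta x-2\pi v/3)\big),\qquad\text{so that}\qquad\mathbb E[\omega^V|x]=\tfrac12e^{\mathrm i\theta x}.$$

Let $V_k$ consist of $d$ conditionally independent trits of $X_k$, with frequency vector $\theta_k\in\mathbb R^d$. Take $e_1,e_2\in\{0,\pm1\}^d$, and put $\xi_k=e_k\cdot\theta_k$. Since $(X_1,X_2)$ is Gaussian given $Y_j$,

$$\big|\mathbb E[\omega^{e_1\cdot V_1+e_2\cdot V_2}|Y_j]\big|=2^{-\|e_1\|_1-\|e_2\|_1}\exp\Big(-\frac{q_j(\xi_1,\xi_2)}{2(1+g_{j1}^2+g_{j2}^2)}\Big),\tag{9}$$

where

$$q_j(\xi_1,\xi_2)=\xi_1^2+\xi_2^2+(g_{j2}\xi_1-g_{j1}\xi_2)^2.$$

These are the moduli of all the Fourier coefficients of the law of $(V_1,V_2)$ given $Y_j$. They do not depend on the value of $Y_j$. The coefficients with $e_1=e_2$ are those of $\Sigma$.

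The second tool reduces any function to a sum that reveals almost nothing else. Such encodings were introduced in [12], and their existence for all finite functions is a theorem of Bitansky, Erabelli, Garg and Ishai [13]. For completeness, we give a short proof of the two-party form that we need.

*Lemma 3.2:* Let $\Xi_1,\Xi_2$ be independent and finite-valued, let $f=f(\Xi_1,\Xi_2)$, and let $\epsilon>0$. There are vectors $U_k$ over $\mathbb F_3$, computed from $\Xi_k$ and private randomness, and a function $J$ of $T=U_1+U_2$, such that

$$\Pr(J\ne f)\le\epsilon,\qquad I(\Xi_1,\Xi_2;T)\le H(f)+\epsilon.$$

*Proof:* First let $f\in\{0,1\}$. Let $\mathcal Y$ be the alphabet of $\Xi_2$, and let $p$ be a prime. In $\mathbb F_p^{\mathcal Y}$, user 1 forms

$$\mathcal A_1=\Big\{z:\sum_yf(\Xi_1,y)z_y=\beta\Big\},$$

with $\beta$ uniform on $\mathbb F_p$. User 2 draws a uniformly random line $\mathcal A_2$ parallel to the coordinate axis indexed by $\Xi_2$.

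If $f=1$, the two sets meet in exactly one point. This point is uniform, since every $z$ lies in both sets with probability $p^{-1}p^{1-|\mathcal Y|}$. If $f=0$, the linear form is constant on $\mathcal A_2$, so the sets are disjoint with probability exactly $1-1/p$.

For every point $z$, the vector $U_k$ contains a group of $w$ trits. The group is zero if $z\in\mathcal A_k$, and independently uniform otherwise. The groups of $T$ are then zero on $\mathcal A_1\cap\mathcal A_2$ and independently uniform elsewhere. So the law of $T$ depends only on the intersection. The decoder outputs 1 if and only if some group is zero. Its error probability is at most $1/p+p^{|\mathcal Y|}3^{-w}$.

For general $f$, apply this construction independently to each of its $b$ binary digits, and replace an invalid decoded value by a fixed one. Write $\Xi=(\Xi_1,\Xi_2)$, with alphabet $\mathcal X$. Let $E$ be the event that some zero digit has a nonempty intersection. Then $\Pr(E|\Xi)$ depends only on $f$ and is at most $b/p$. Given $f$ and the complement of $E$, the sum $T$ is independent of $\Xi$. Hence

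$$I(\Xi;T)\le H(f)+I(\Xi;T|f,1_E)\le H(f)+(b/p)\log|\mathcal X|.$$

Choose $p$ large, and then $w$ large. ∎

The third tool bounds the rate of a data block in terms of the entropy of its inputs.

*Lemma 3.3:* Let $T'$ be either $T$ or a constant. Suppose that $\mathbb E\|\tilde X_k\|^2=L$ for $k=1,2$, that $\mathbb E\langle\tilde X_1,\tilde X_2\rangle=Lc$ with $|c|<1$, and that $h(\tilde X_1,\tilde X_2|T')\ge L\log(2\pi e)-\zeta$. Then

$$I(\Theta;\tilde Y_j|T')\ge L\Gamma_j(c)+L\phi(c)-\zeta,\qquad j=1,2.$$

*Proof:* Compare the inputs with $L$ independent Gaussian pairs of unit variances and correlation $c$. The average conditional divergence from that law is

$$L\log(2\pi e)-L\phi(c)-h(\tilde X_1,\tilde X_2|T')\le\zeta-L\phi(c).$$

The corresponding divergence at output $j$ is $L\Gamma_j(c)-I(\Theta;\tilde Y_j|T')$. Apply data processing. ∎

### C. Case 1: High SNR

We prove the lower bound in (4), which is also the lower bound in (3). It suffices to treat $(r_1,r_2)=(r,0)$. The pair $(0,r)$ follows by exchanging the users, and all other pairs follow by time sharing.

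*Test channels.* Fix $d$. Since $a_1a_2>1$, the vector $e_1-a_1a_2e_2$ is nonzero for all $e_1,e_2\in\{0,\pm1\}^d$ that are not both zero. Choose $\mathbf b\in\mathbb R^d$ that is orthogonal to none of these vectors and to no nonzero $e_1-e_2$. Set $\theta_k=P^{1/4}\bar g_{1k}\mathbf b$. Then $\xi_1^2+\xi_2^2=O(\sqrt P)$, and

$$\begin{aligned}(g_{12}\xi_1-g_{11}\xi_2)^2&=P^{3/2}\,\bar g_{11}^2\bar g_{12}^2\,\big((e_1-e_2)\cdot\mathbf b\big)^2,\\(g_{22}\xi_1-g_{21}\xi_2)^2&=P^{3/2}\,\bar g_{11}^2\bar g_{22}^2\,\big((e_1-a_1a_2e_2)\cdot\mathbf b\big)^2.\end{aligned}$$

Let $P\to\infty$ in (9). At receiver 2 every nontrivial coefficient tends to zero. At receiver 1 every coefficient with $e_1\ne e_2$ does. By uniform continuity of entropy on a finite alphabet, $\delta_2\to0$ and $\delta_1-\delta_0\to0$.

For each coordinate $\Sigma_l$ of $\Sigma$, we have $|\mathbb E[\omega^{\Sigma_l}|Y_1]|\to1/4$. Pinsker's inequality gives $\log3-H(\Sigma_l|Y_1)\ge1/32-o(1)$. By subadditivity of entropy,

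$$\liminf_{P\to\infty}\kappa\ge d/32.\tag{10}$$

*Data block.* Fix $L$ and $\epsilon>0$, and let $N=\lfloor e^{Lr}\rfloor$. User 1 draws $N$ independent standard Gaussian vectors in $\mathbb R^L$, and user 2 draws one. Partition the unit sphere into finitely many cells of diameter at most $\epsilon$, each with a representative point. Let $\Xi_k$ list the cells that contain the directions of user $k$'s vectors.

Let $f$ be the index of the candidate whose representative has the largest inner product with that of user 2. Apply Lemma 3.2 to $f$, and let $\Theta_k$ consist of user $k$'s vectors and private randomness. User 1 sends candidate $J$, and user 2 sends its vector. This block is one-sided and does not depend on $P$.

The norms of the vectors are independent of their directions and of $J$. Hence $\mathbb E\|\tilde X_k\|^2=L$.

For $0<t<1$, two independent uniform directions have inner product at least $t$ with probability $e^{-L(\phi(t)+o(1))}$, by the usual estimate for a spherical cap. So the largest of the $N$ inner products of directions tends to $\rho_r$ in probability as $L\to\infty$. Quantization and decoding errors change its mean by at most $6\epsilon$. Therefore

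$$c:=\mathbb E\langle\tilde X_1,\tilde X_2\rangle/L\to\rho_r\qquad\text{as }L\to\infty,\ \epsilon\to0.\tag{11}$$

Given $T$, the joint law of all $N+1$ vectors has average divergence $I(\Xi;T)\le Lr+\epsilon$ from the standard Gaussian law. For each value of $T$, the pair $(\tilde X_1,\tilde X_2)$ is a fixed subvector, so its divergence is no larger. It follows that

$$h(\tilde X_1,\tilde X_2|T)\ge L\log(2\pi e)-Lr-\epsilon.$$

Lemma 3.3 and the inequality $I(\Theta;\tilde Y_2)\ge I(\Theta;\tilde Y_2|T)$ now give

$$B_j\ge\tau\Gamma_j(0)+L\Gamma_j(c)-L\big(r-\phi(c)\big)-\epsilon,\qquad j=1,2.\tag{12}$$

Next, $(\Theta_{k'},U_k)$ determines $J$, and $U_k$ is finite-valued. So $h(\tilde X_k|\Theta_{k'},U_k)$ is finite, and it does not depend on $P$. Adding independent noise cannot reduce entropy, which gives

$$I(\Theta_k;\tilde Y_j|\Theta_{k'},U_k)\ge\tfrac L2\log P-O(1).$$

Thus $B_0\ge L\log P-O(1)$.

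*Rate.* Fix any $\tau\in(0,L)$, and choose $d>32H(T)/\tau$. By (10), Lemma 3.1 applies for all large $P$. The right side of (12) is $\frac{L+\tau}2\log P+O(1)$, which is eventually smaller than $B_0$. Hence, for large $P$,

$$C_{\rm sum}\ge\min_j\frac{\tau\Gamma_j(0)+L\Gamma_j(c)-L(r-\phi(c))-\epsilon}{L+\tau}.$$

On $[0,1]$ we have $0\le\Gamma_j'\le1/2$, uniformly in $P$. Subtract $\min_j\Gamma_j(\rho_r)$ and let $P\to\infty$. Then let $\tau\to0$, and finally use (11). This gives

$$\liminf_{P\to\infty}\Big[C_{\rm sum}-\min_j\Gamma_j(\rho_r)\Big]\ge0.$$

### D. Case 2: Fixed SNR

We prove the lower bound in (6). Here $\Gamma_1=\Gamma_2=\Gamma$. Since $a^2<1+s$, equation (7) gives $C_{\rm sum}(0)=\Gamma(0)<\log(1+s)$. The encoding of Lemma 3.2 is now too long, so we will use one of length $2L$.

*Test channels.* In this case

$$q_1(\xi)=\|\xi\|^2+s(a\xi_1-\xi_2)^2,\qquad q_2(\xi)=\|\xi\|^2+s(\xi_1-a\xi_2)^2.$$

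We claim that some $t>1$ satisfies $q_1(1,t)<1+s$. The minimum over $t$ is attained at $t_0=as/(1+s)$ and equals $1+a^2s/(1+s)<1+s$. This settles the case $t_0>1$. If $t_0\le1$, then $a-1\le1/s$, so $q_1(1,1)\le2+1/s<1+s$ because $s\ge2$. Any $t$ slightly above 1 then works.

For this $t$, the value $q_1(1,t)$ is strictly smaller than each of the following:

- $q_j(1,0)$ and $q_j(0,t)$, which are at least $1+s$;
- $q_2(1,t)$, which equals $q_1(1,t)+s(a^2-1)(t^2-1)$;
- $q_j(1,-t)$, which exceeds $q_j(1,t)$.

Take $d=1$ and $(\theta_1,\theta_2)=(\lambda,\lambda t)$, and let $\lambda\to\infty$. By (9), all nontrivial Fourier coefficients tend to zero, and the two coefficients of $\Sigma$ at receiver 1 dominate all the others.

Near the uniform law on a finite abelian group, the entropy deficit is $\frac12+o(1)$ times the sum of the squared moduli of the nontrivial coefficients. Hence $\delta_1=(1+o(1))\delta_0$ and $\delta_2=o(\delta_0)$. So $\kappa>0$ for large $\lambda$.

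We also have $|\mathbb E[\omega^{V_k}|Y_j,X_{k'}]|=\frac12e^{-\theta_k^2/(2+2g_{jk}^2)}\to0$. Therefore $I(X_k;Y_j|X_{k'},V_k)\to\frac12\log(1+g_{jk}^2)$. We can thus fix $\lambda$ and $\mu>0$ such that

$$\kappa>0,\qquad B_0\ge\tau\big(\Gamma(0)+2\mu\big)\quad\text{for every data block and every }\tau>0.\tag{13}$$

*Data block.* Each user draws two standard Gaussian vectors in $\mathbb R^L$. The first vectors of the two users form candidate pair 1, and the second vectors form candidate pair 2. For each of the $2L$ coordinate pairs $(x_1,x_2)$, define the independent standard Gaussians

$$u=\frac{x_1+ax_2}{\sqrt{1+a^2}},\qquad v=\frac{ax_1-x_2}{\sqrt{1+a^2}}.$$

User 1 puts into $U_1$ a trit of $x_1$ at frequency $a/\sqrt{1+a^2}$. User 2 puts into $U_2$ a trit of $x_2$ at frequency $-1/\sqrt{1+a^2}$. The resulting coordinate $T_i$ of $T$ satisfies

$$\mathbb E[\omega^{T_i}|x_1,x_2]=\tfrac14e^{\mathrm iv}.$$

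Its law depends only on $v$. So the $u$'s are independent of the $v$'s and $T$ jointly. Moreover $\Pr(T_i=0|v)=\frac13(1+\frac12\cos v)$, which gives

$$\operatorname{Cov}\big(v^2,1_{\{T_i=0\}}\big)=-\tfrac16e^{-1/2}<0.$$

Let $\chi_1,\chi_2$ count the zero coordinates of $T$ in the two candidate pairs. Let $J$ select the pair with the larger count, and the first pair in a tie. The conditional mean of $v^2$ given $1_{\{T_i=0\}}$ is affine with a negative slope $-\beta_0$. The selected $v$'s therefore have average second moment $1-\eta$, where

$$\eta=\frac{\beta_0\,\mathbb E|\chi_1-\chi_2|}{2L}.$$

By the central limit theorem, $\eta\sqrt L$ converges to a positive constant.

The selected vectors have average cross moment $a\eta/(1+a^2)$, and their average powers are

$$p_1=1-\frac{a^2\eta}{1+a^2}\ \le\ p_2=1-\frac{\eta}{1+a^2}.$$

User $k$ sends its selected vector divided by $\sqrt{p_k}$. The inputs then have unit power and correlation $c\ge a\eta/(1+a^2)$.

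In $\tilde Y_1$, the selected $u$'s appear with a coefficient of at least $\sqrt{s(1+a^2)/p_2}$. Conditioning on the $v$'s as well as on $T$ gives

$$I(\Theta;\tilde Y_1|T)\ge\tfrac L2\log\big(1+s(1+a^2)/p_2\big).$$

Before scaling, the selected pair has density at most twice the standard Gaussian density. Using $p-\log p\ge1$, we get

$$h(\tilde X_1,\tilde X_2)\ge L\log(2\pi)+\tfrac L2\sum_k(p_k-\log p_k)-\log2\ge L\log(2\pi e)-\log2.$$

Lemma 3.3 then gives $I(\Theta;\tilde Y_2)\ge L\Gamma(c)-\log2$. For large $L$, both mutual informations are thus at least $L\Gamma(0)+c_1\sqrt L$, where $c_1>0$ does not depend on $L$.

*Rate.* We have $H(T)\le2L\log3$. Take $\tau=\tau_0L$, where $\tau_0$ is a constant with $\kappa\tau_0>2\log3$ and $\mu\tau_0\ge\Gamma(0)+\mu$. By (13),

$$B_0\ge(1+\tau_0)L\big(\Gamma(0)+\mu\big).$$

Since $N=2$, we can take $\tau'$ constant. For large $L$, Lemma 3.1 yields

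$$C_{\rm sum}\ge\frac{(1+\tau_0)L\Gamma(0)+c_1\sqrt L}{(1+\tau_0)L+\tau'}\ge\Gamma(0)+\frac{c_2}{\sqrt L}$$

with $c_2>0$, whenever $R_f\ge(\log2)/L$. The choice $L=\lceil(\log2)/R_f\rceil$ proves the lower bound in (6).

## IV. CONVERSE

Fix a sequence of reliable codes. In this section $X_k,Y_j,Z_j,F_j$ denote whole sequences of length $K$, and $o(1)$ refers to $K\to\infty$. Let

$$A_k=(W_k,F_k),\qquad A=(A_1,A_2),\qquad D_j=\tfrac1KI(Z_j;A),\qquad D=D_1+D_2.$$

The input $X_k$ is a function of $A_k$. Since $F_k$ is a function of $Y_k$, Fano's inequality gives $H(A_k|Y_k)=o(K)$. Define the real number $\sigma_j$ by

$$h(Y_j)-h(Z_j)=K\Gamma_j(\sigma_j).$$

We need three lemmas. The first sharpens Lemma 4.2 of [5].

*Lemma 4.1:* The noises $Z_1$ and $Z_2$ are conditionally independent given $A$, and

$$I(A_1;A_2)+KD\le Kr.$$

*Proof:* A value $(w_1,f_1,w_2,f_2)$ of $A$ specifies both input sequences. Let $\mathcal E_j$ be the set of noise sequences for which receiver $j$, given these inputs, would emit $f_j$. By induction on time, $A$ takes this value if and only if $(W_1,W_2)=(w_1,w_2)$, $Z_1\in\mathcal E_1$ and $Z_2\in\mathcal E_2$. This proves the conditional independence.

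The noises are also independent unconditionally. Together with the messages, they determine the feedback. Hence

$$KD=I(Z_1,Z_2;A)=H(F_1,F_2|W_1,W_2).\tag{14}$$

It follows that $I(A_1;A_2)+KD=H(F_1|W_1)+H(F_2|W_2)\le Kr$. ∎

Without feedback, strong interference lets each receiver decode both messages. That argument fails when the inputs depend on the noise. The next lemma shows that the resulting gain is at most linear in $D$.

*Lemma 4.2:* If $a_j>1$, then

$$R_1+R_2\le\Gamma_j(\sigma_j)+\min\Big\{\frac{2D}{a_j^2-1},\ \tfrac12\log(1+a_j^{-2})\Big\}+o(1).$$

*Proof:* By symmetry take $j=2$, and put $\vartheta=1/a_2$. By (14),

$$\begin{aligned}K(R_1+R_2+D)=H(A)&=I(A;Y_2)+H(A_2|Y_2)+H(A_1|A_2,Y_2)\\&=K\Gamma_2(\sigma_2)+KD_2+H(A_1|A_2,Y_2)+o(K).\end{aligned}\tag{15}$$

The quantities $H(A_1|A_2,Y_j)$ depend only on the laws of $(A,Z_1)$ and $(A,Z_2)$. So we may compare them under any coupling that preserves these two laws.

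Given $A_2$, the outputs $Y_1$ and $Y_2$ are equivalent to $g_{11}X_1+Z_1$ and $g_{11}X_1+\vartheta Z_2$, respectively. Under any such coupling,

$$\begin{aligned}H(A_1|A_2,Y_2)&\le H(A_1|A_2,Y_1)+I(A_1;Y_1|A_2,Y_2)\\&\le o(K)+h(Z_1-\vartheta Z_2)-h(Z_1|A,Z_2)\\&=o(K)+h(Z_1-\vartheta Z_2)-h(Z_1)+KD_1+I(Z_1;Z_2|A).\end{aligned}$$

Substituting in (15) and using the Gaussian maximum-entropy bound gives

$$R_1+R_2\le\Gamma_2(\sigma_2)+\frac12\log\frac{\mathbb E\|Z_1-\vartheta Z_2\|^2}{K}+\frac{I(Z_1;Z_2|A)}K+o(1).\tag{16}$$

Under the true joint law, Lemma 4.1 shows that the two middle terms sum to $\frac12\log(1+\vartheta^2)$. This is one of the two bounds.

For the other, we construct a different coupling. Let $G_1,G_2$ be jointly Gaussian standard vectors in $\mathbb R^K$, with cross-covariance $\vartheta\,\mathrm{Id}$, independent of $A$.

Talagrand's inequality [16] states that any law on $\mathbb R^K$ can be coupled with the standard Gaussian law so that the mean squared distance is at most twice its divergence from that law. Apply this to the law of $Z_j$ given each value of $A$. Generate $Z_j$ from $(A,G_j)$ through that coupling, with independent randomness for $j=1,2$. Then

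$$Z_j=G_j+\Delta_j,\qquad\varepsilon_j:=\tfrac12\mathbb E\|\Delta_j\|^2\le KD_j,$$

and data processing gives $I(Z_1;Z_2|A)\le I(G_1;G_2)=K\phi(\vartheta)$. We bound $\mathbb E\langle Z_1,Z_2\rangle$ in three steps.

1) Since $\mathbb E\|Z_j\|^2=\mathbb E\|G_j\|^2$, we have $\mathbb E\langle G_j,\Delta_j\rangle=-\varepsilon_j$. The vector $G_2-\vartheta G_1$ is independent of $(A,G_1,Z_1)$, so $\mathbb E\langle\Delta_1,G_2\rangle=-\vartheta\varepsilon_1$. Likewise $\mathbb E\langle G_1,\Delta_2\rangle=-\vartheta\varepsilon_2$.

2) The conditional means $m_j=\mathbb E[\Delta_j|A]=\mathbb E[Z_j|A]$ do not depend on the coupling. Under the true law, Lemma 4.1 gives $\mathbb E\langle m_1,m_2\rangle=\mathbb E\langle Z_1,Z_2\rangle=0$.

3) The maximal correlation between $G_1$ and $G_2$ is $\vartheta$ (Gebelein's inequality [21], which tensorizes). Given $A$, the vectors $\Delta_1$ and $\Delta_2$ are generated separately from $G_1$ and $G_2$. Thus, for each coordinate $i$,

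$$\operatorname{Cov}(\Delta_{1,i},\Delta_{2,i}|A)\ge-\tfrac\vartheta2\,\mathbb E[\Delta_{1,i}^2+\Delta_{2,i}^2|A].$$

With Step 2, this gives $\mathbb E\langle\Delta_1,\Delta_2\rangle\ge-\vartheta(\varepsilon_1+\varepsilon_2)$.

Altogether $\mathbb E\langle Z_1,Z_2\rangle\ge K\vartheta(1-2D)$, and so

$$\mathbb E\|Z_1-\vartheta Z_2\|^2\le K(1-\vartheta^2+4\vartheta^2D).$$

The two middle terms of (16) now sum to at most

$$\frac12\log\Big(1+\frac{4\vartheta^2D}{1-\vartheta^2}\Big)\le\frac{2D}{a_2^2-1}.\qquad∎$$

The last lemma bounds the output entropy that the rest of the feedback budget can create.

*Lemma 4.3:* If $0<\rho\le\sigma_j$ and $\nu=\nu_j(\rho)>1$, then

$$\phi(\rho)+(1-1/\nu)D\le r.$$

*Proof:* Drop the index $j$, and write $g_1,g_2$ for the two gains at this receiver. The noise at time $i$ is independent of the inputs at time $i$. So the maximum-entropy bound on $h(Y)$ gives $\mathbb E\langle X_1,X_2\rangle\ge K\sigma\ge K\rho$. Consequently,

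$$\mathbb E\|X_2-\rho X_1\|^2\le K(1-\rho^2),\qquad\mathbb E\|X_1-\rho X_2\|^2\le K(1-\rho^2).$$

Let $\bar Y=Y+Z'$, where $Z'$ is independent white Gaussian noise of variance $\nu-1$. Write $\bar h=\frac1Kh-\frac12\log(2\pi e)$. Subtracting the known vector $(g_k+\rho g_{k'})X_k$ from $\bar Y$ gives

$$\bar h(\bar Y|A_k)\le\tfrac12\log\big(\nu+g_{k'}^2(1-\rho^2)\big),\qquad k=1,2.$$

The entropy power inequality and its conditional form [18] give

$$\bar h(\bar Y)\ge\tfrac12\log\big(\nu+g_1^2+g_2^2+2\rho g_1g_2\big),$$

$$\bar h(\bar Y|A)=\bar h(Z+Z'|A)\ge\tfrac12\log\big(e^{-2D}+\nu-1\big)\ge\tfrac12\log\nu-D/\nu,$$

where the last step uses the convexity of the exponential. We substitute these four bounds in the identity

$$0\le I(A_1;A_2|\bar Y)=I(A_1;A_2)+h(\bar Y|A_1)+h(\bar Y|A_2)-h(\bar Y|A)-h(\bar Y).$$

This yields

$$\frac{I(A_1;A_2)}K+\frac D\nu\ge\frac12\log\frac{\nu(\nu+g_1^2+g_2^2+2\rho g_1g_2)}{\big(\nu+g_1^2(1-\rho^2)\big)\big(\nu+g_2^2(1-\rho^2)\big)}.$$

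Put $\Pi=g_1g_2(g_1+g_2/\rho)(g_2+g_1/\rho)$. Since $\nu=g_1g_2(1-\rho^2)/\rho$, the numerator equals $(1-\rho^2)\Pi$ and the denominator equals $(1-\rho^2)^2\Pi$. The right side is therefore $\phi(\rho)$. Lemma 4.1 completes the proof. ∎

We can now prove Theorem 2.2. Put $\nu_*=\nu_j(\rho_r)>1$. If $\sigma_j>\rho_r$, then Lemma 4.3, applied at a point $\rho$ slightly above $\rho_r$, would give $\phi(\rho)\le r$. This is false, so $\sigma_j\le\rho_r$. The first claim of the theorem now follows from Lemma 4.2.

For the second claim, let $\rho=\max\{\sigma_j,0\}$. We have

$$D\le\frac{r-\phi(\rho)}{1-1/\nu_*}.$$

For $\rho>0$ this follows from Lemma 4.3, because $\nu_j$ is decreasing. For $\rho=0$ it follows from Lemma 4.1. Set

$$\Lambda=\frac{2}{(a_j^2-1)(1-1/\nu_*)}.$$

Lemma 4.2 then gives

$$R_1+R_2\le\Gamma_j(\rho)-\Lambda\phi(\rho)+\Lambda r+o(1).\tag{17}$$

The derivative of $\Gamma_j-\Lambda\phi$ at $x\in(0,\rho_r]$ is

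$$g_{j1}g_{j2}\Big(e^{-2\Gamma_j(x)}-\frac{\Lambda}{\nu_j(x)}\Big).$$

It is decreasing in $x$, and condition (5) says exactly that it is nonnegative at $x=\rho_r$. So the right side of (17) is largest at $\rho=\rho_r$, where it equals $\Gamma_j(\rho_r)+o(1)$. This proves Theorem 2.2.

In the setting of Theorem 2.1, $\nu_j(\rho_r)\to\infty$ as $P\to\infty$, which gives the upper bound in (4). For $r<r^*$, inequality (2) holds and implies (5) for all large $P$, which gives the upper bound in (3).

In the setting of Theorem 2.3, (5) holds for small $R_f$, and $\rho_r\le\sqrt{2r}=2\sqrt{R_f}$. Hence

$$C_{\rm sum}(R_f)-C_{\rm sum}(0)\le\Gamma(\rho_r)-\Gamma(0)\le\frac{2as}{1+s+a^2s}\sqrt{R_f}.$$

Together with Section III, this completes the proofs of Theorems 2.1 and 2.3.

## V. NUMERICAL VALUES

In this section rates are in bits. For the symmetric channel with $\mathrm{INR}=a^2\,\mathrm{SNR}$ and $r<r^*$, Theorem 2.1 shows that the feedback gain converges at high SNR to

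$$\frac12\log_2\Big(1+\frac{2a}{1+a^2}\sqrt{1-2^{-2r}}\Big).$$

The threshold $r^*$ is about $0.118$ bits for $a=2$, $0.30$ bits for $a=3$, and $1.12$ bits for $a=10$. It grows without bound as $a\to\infty$. For $a=2$, the limiting gains are as follows.

| Total feedback rate | Capacity gain | Gain per feedback bit |
|---|---|---|
| $10^{-1}$ | $0.182$ | $1.8$ |
| $10^{-2}$ | $0.0647$ | $6.5$ |
| $10^{-3}$ | $0.0212$ | $21$ |
| $10^{-4}$ | $0.00676$ | $68$ |

## VI. CONCLUSION

We determined the high-SNR sum-rate capacity of the real Gaussian interference channel with positive gains and strictly strong interference, for all total feedback rates below $r^*$. In this range it is asymptotically optimal to spend all of the feedback on correlating the inputs, and only the total of the two link rates matters. On fixed symmetric channels with $\mathrm{SNR}\ge2$ and strong but not very strong interference, the gain is of order $\sqrt{R_f}$. The one-bit-per-bit rule of the linear deterministic model therefore fails on these channels by an unbounded factor.

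For $r\ge r^*$, our asymptotic bounds differ by less than half a bit but do not meet. The exact coefficient of $\sqrt{R_f}$ at finite SNR also remains open, as does the case of weak interference.

## REFERENCES

[1] C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Inf. Theory*, 1956.

[2] L. H. Ozarow, "The capacity of the white Gaussian multiple access channel with feedback," *IEEE Trans. Inf. Theory*, 1984.

[3] G. Kramer, "Feedback strategies for white Gaussian interference networks," *IEEE Trans. Inf. Theory*, 2002.

[4] C. Suh and D. Tse, "Feedback capacity of the Gaussian interference channel to within 2 bits," *IEEE Trans. Inf. Theory*, 2011.

[5] A. Vahid and A. S. Avestimehr, "The two-user deterministic interference channel with rate-limited feedback," arXiv:1004.5132, 2010.

[6] A. Vahid, C. Suh, and A. S. Avestimehr, "Interference channels with rate-limited feedback," *IEEE Trans. Inf. Theory*, 2012; arXiv:1103.5426.

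[7] C. Suh, I.-H. Wang, and D. Tse, "Two-way interference channels," arXiv:1202.5014, 2012.

[8] P. Noorzad, M. Effros, and M. Langberg, "The unbounded benefit of encoder cooperation for the k-user MAC," *IEEE Trans. Inf. Theory*, 2018; arXiv:1601.06113.

[9] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, 1979. See also I. Csiszár, "Linear codes for sources and source networks: Error exponents, universal coding," *ibid.*, 1982.

[10] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[11] N. Kashyap, V. Shashank, and A. Thangaraj, "Secure computation in a bidirectional relay," arXiv:1204.6350, 2012.

[12] S. Halevi, Y. Ishai, E. Kushilevitz, and T. Rabin, "Additive randomized encodings and their applications," *Proc. CRYPTO*, 2023.

[13] N. Bitansky, S. Erabelli, R. Garg, and Y. Ishai, "Shuffling is universal: Statistical additive randomized encodings for all functions," Cryptology ePrint Archive, Paper 2025/1442.

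[14] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, 1989.

[15] R. Tandon and S. Ulukus, "Dependence balance based outer bounds for Gaussian networks with cooperation and feedback," *IEEE Trans. Inf. Theory*, 2011; arXiv:0812.1857.

[16] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[17] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016.

[18] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[19] C. H. Bennett, G. Brassard, C. Crépeau, and U. M. Maurer, "Generalized privacy amplification," *IEEE Trans. Inf. Theory*, 1995.

[20] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, 2014.

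[21] H. Gebelein, "Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung," *Z. Angew. Math. Mech.*, 1941.
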